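# Asymptotically exact confidence bands at rate-optimal bandwidths in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider kernel regression with a nearly equidistant design and independent heteroscedastic errors that have bounded moments and a Lipschitz variance function. For Hölder smoothness $\beta\ge2$, we calibrate the ordinary simultaneous band on an interior interval without undersmoothing, bias correction or additional smoothness. The error in coverage probability is $O(n^{-c})$, uniformly over the Hölder ball, for bandwidths from $n^{-1/3}$ up to a small multiple of $(\log n/n)^{1/(2\beta+1)}$. This range contains the MISE-optimal order and yields bands whose width has the minimax order. Estimated bandwidths are allowed if they are polynomially close to a nonrandom one, and on self-similar classes $\beta$ need not be known. For the estimation of the critical value, the two main restrictions are sharp. Consistency is impossible beyond a large multiple of the same bandwidth. For $1<\beta<2$, the best accuracy at the MISE-optimal order lies between two powers of $\log n$.

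*Mathematics Subject Classification.* Primary 62G15; Secondary 62G08, 62G20.

*Key words and phrases.* Nonparametric regression, bandwidth choice, confidence bands, undersmoothing, Rice formula.

## 1. Introduction

Consider the regression model

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with nearly equidistant design points in $[0,1]$. The errors are independent and centered, with unknown distributions, bounded moments and variances $v(x_i)$, where $v$ is positive and Lipschitz. The function $m$ belongs to a Hölder ball $\Sigma(\beta,B)$. We seek a band around a kernel estimator $\widehat m_h$ that contains $m$ on a whole compact interval $\mathcal X\subset(0,1)$ with probability close to $1-\alpha$.

The obstacle is the bias. At a bandwidth of optimal order it is not negligible, and it cannot be estimated to a smaller order. Neumann (1993) [18], who studied pointwise intervals with data-driven bandwidths, drew the following conclusion in his Section 5. Estimating $m$ and recognizing the distribution of the estimation error compete for the available smoothness, so accurate intervals have to be built on a suboptimal estimator. Work on robust bias correction, such as Calonico, Cattaneo and Farrell (2022) [8], divides the smoothness in the same way.

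Simultaneous bands have followed this pattern since Bickel and Rosenblatt (1973) [5]. Eubank and Speckman (1993) [11], Neumann and Polzehl (1998) [19] and Cheng and Chen (2019) [9] make the bias negligible by correction or undersmoothing. Over $\Sigma(\beta,B)$ the usual condition for this is $nh^{2\beta+1}\log n\to0$. The width then exceeds the minimax rate $(\log n/n)^{\beta/(2\beta+1)}$ of Stone (1982) [22] by more than the factor $(\log n)^{1/(2\beta+1)}$. A polynomially small coverage error costs a power of $n$.

Alternatively, one can enlarge the band to allow for the bias and accept conservative coverage, as in Sun and Loader (1994) [23] and Chernozhukov, Chetverikov and Kato (2014) [10]. The adaptive theory of Giné and Nickl (2010) [12] and Bull (2012) [6] faces the same choice: its exact bands are undersmoothed. Hall and Horowitz (2013) [13] keep the optimal bandwidth, but obtain conservative pointwise coverage at most points.

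We show that for bands the smoothness need not be divided. Put

$$h_n^*=(\log n/n)^{1/(2\beta+1)}.$$

For $\beta\ge2$ and $n^{-1/3}\le h\le c_0h_n^*$, we construct a critical value for the ordinary band whose coverage error is polynomially small, uniformly over $\Sigma(\beta,B)$. Thus minimax width and accurate calibration are compatible. The construction uses neither $\beta$ nor $B$. We also show that the correct critical value cannot be estimated consistently if $h\ge C_1h_n^*$. If $1<\beta<2$ and $h$ has the MISE-optimal order, it can be estimated at a logarithmic rate but at no polynomial rate.

The bias function itself is never estimated accurately. The law of the maximal deviation depends on it, up to a small error, only through the expected number of exits from the band. This number is the integral of an entire function of the bias and its derivative. We expand it to a degree of order $\log n$ and estimate the resulting moments with pilot bandwidths *smaller* than $h$.

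Several ingredients come from earlier work. A small drift already enters the limit law in [5] through an exponential integral. For constant levels, polynomially accurate approximations of the maximum are due to Konakov and Piterbarg (1984) [15] and Kratz and Rootzén (1997) [16]. Armstrong, Kolesár and Plagborg-Møller (2022) [2] use estimated moments of the bias to obtain conservative average coverage. Truncated products of multiscale increments appear in Kerkyacharian and Picard (1996) [14] and Robins, Li, Tchetgen and van der Vaart (2008) [20]. Our lower bound for $\beta<2$ uses the priors of Lepski, Nemirovski and Spokoiny (1999) [17].

The assumptions $(A_G)$ and $(A_E)$, and all proofs, are in the Appendix. Following [18], we write $X_n=\widetilde O(a_n,\gamma_n)$ if $P(|X_n|>Ca_n)\le C\gamma_n$ for some constant $C$.

## 2. The maximal deviation in the presence of bias

Let $w$ be a kernel of order $r\ge\beta$, and put $w_h=w(\cdot/h)/h$. Let $\overline Y$ be the step function equal to $Y_i$ on $((i-1)/n,i/n]$. The Gasser–Müller estimator is $\widehat m_h=w_h*\overline Y$. We consider bandwidths in

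$$\mathcal H_n=[\,n^{-1/3},\,n^{-1/(2r+2)}\,].$$

With $\|\cdot\|$ denoting the supremum norm on $\mathcal X$, define

$$\sigma_h^2(x)=\frac{\|w\|_2^2\,v(x)}{nh},\qquad T_h=\Big\|\frac{\widehat m_h-m}{\sigma_h}\Big\|,\qquad F_h(q)=P(T_h\le q).$$

We use the abbreviations

$$N=|\mathcal X|/h,\quad \ell=\log N,\quad Q=[\sqrt\ell,2\sqrt\ell],\quad \tau=1\vee\sqrt{nh}\,h^\beta,\quad \nu=(\beta\wedge2)-1 .$$

On $\mathcal H_n$ we have $\ell\asymp\log n$. The ratio of bias to standard deviation is $O(\tau)$. The number $\tau$ is bounded at the MISE-optimal order $h\asymp n^{-1/(2\beta+1)}$, and has order $\sqrt\ell$ at $h\asymp h_n^*$.

Put $b_h=w_h*m-m$, $\ t_0=b_h/\sigma_h$ and $t_1=hb_h'/\sigma_h$. Let $\zeta$ be standard normal with density $\phi$, and set

$$\lambda=\|w'\|_2/\|w\|_2,\qquad \Upsilon(z)=E(\lambda\zeta+z)^+ .$$

The expected number of exits from a band with critical value $q$ is approximated by

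$$\Lambda_h(q)=\frac1h\int_{\mathcal X}\big\{\phi(q-t_0)\Upsilon(t_1)+\phi(q+t_0)\Upsilon(-t_1)\big\}\,dx. \tag{2.1}$$

**Proposition 2.1.** *Assume $(A_G)$, $(A_E)$ and $h\in\mathcal H_n$.*

(i) *There are $a,c>0$ such that, if $\beta\ge2$ and $\tau\le a\sqrt\ell$, then*

$$\sup_{q\in Q}|F_h(q)-e^{-\Lambda_h(q)}|=O(n^{-c}).$$

(ii) *If $1<\beta<2$ and $\tau=O(1)$, this supremum is $O\big((\log n)^{-(\beta-1)/(2-\beta)}\big)$.*

The classical critical value is obtained by setting $t_0=t_1=0$. Suppose that $\tau$ is bounded and $|t_0|$ is bounded away from zero on a fixed proportion of $\mathcal X$. Then (2.1) exceeds its classical counterpart by a factor that tends to infinity, and the coverage probability of the classical band tends to zero.

## 3. A fully data-driven critical value

### 3.1. Expansion in moments of the bias

We can write

$$\Lambda_h(q)=\frac{\phi(q)}h\int_{\mathcal X}H_q(t_0,t_1)\,dx,$$

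where

$$H_q(y,z)=e^{qy-y^2/2}\Upsilon(z)+e^{-qy-y^2/2}\Upsilon(-z)=\sum_{j,k\ge0}c_{jk}(q)\,y^jz^k .$$

This function is entire, since $\Upsilon''(z)=\phi(z/\lambda)/\lambda$. In terms of the Hermite polynomials $He_j$, its coefficients are

$$c_{jk}(q)=\big(1+(-1)^{j+k}\big)\frac{He_j(q)\,\Upsilon^{(k)}(0)}{j!\,k!}.$$

It therefore suffices to estimate weighted integrals of $b_h^j(hb_h')^k$.

### 3.2. Estimation of the moments

Fix a small $\kappa>0$ and put

$$D=\lceil\kappa\ell\rceil,\qquad L=\lfloor\tfrac15\log_2N\rfloor,\qquad g_l=2^{-l}h.$$

Deal the observations cyclically into $D$ groups. For $d=1,\dots,D$, let $\overline Y^{(d)}$ equal $Y_{iD+d}$ on $(iD/n,(i+1)D/n]$, and zero on an incomplete last block. Define

$$\Delta_{d,l}=(w_{g_l}-w_{g_{l+1}})*\overline Y^{(d)},\qquad l\ge0 .$$

These estimate the terms of the series $b_h=\sum_{l\ge0}(w_{g_l}-w_{g_{l+1}})*m$. For $j+k\le D$, we estimate $b_h^j(hb_h')^k$ by

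$$\widehat B_{jk}=\sum_{l_1+\dots+l_{j+k}\le L}\ \prod_{d=1}^{j}\Delta_{d,l_d}\prod_{d=j+1}^{j+k}h\Delta_{d,l_d}',\qquad \widehat B_{00}=1. \tag{3.1}$$

The factors in each product are independent. Restricting the *sum* of the levels keeps the variance under control even for degrees of order $\log n$.

Let $\widehat v(x)$ be the average of $(Y_{i+1}-Y_i)^2/2$ over $|i/n-x|\le n^{-1/3}$, replaced by $1/n$ if it is smaller than $1/n$. Put $\widehat\sigma_h^2=\|w\|_2^2\widehat v/(nh)$ and

$$\widehat\Lambda_h(q)=\frac{\phi(q)}h\sum_{j+k\le D}c_{jk}(q)\int_{\mathcal X}\frac{\widehat B_{jk}(x)}{\widehat\sigma_h(x)^{j+k}}\,dx .$$

**Proposition 3.1.** *There is $\kappa_0>0$, depending only on $w$ and $r$, with the following property. Assume $(A_G)$, $(A_E)$ and $0<\kappa\le\kappa_0$. Then there is $a>0$ such that, for $h\in\mathcal H_n$ with $\tau\le a\sqrt\ell$,*

$$\sup_{q\in Q}\big|\widehat\Lambda_h(q)/\Lambda_h(q)-1\big|=\widetilde O(N^{-\nu/40},n^{-2}).$$

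From now on $\kappa\in(0,\kappa_0]$ and $\alpha\in(0,1)$ are fixed. Let $\widehat q_h$ be the smallest $q\in Q$ with $\widehat\Lambda_h(q)\le-\log(1-\alpha)$, and let $\widehat q_h=2\sqrt\ell$ if there is none. The band is

$$I_h(x)=\big[\widehat m_h(x)-\widehat q_h\widehat\sigma_h(x),\ \widehat m_h(x)+\widehat q_h\widehat\sigma_h(x)\big],\qquad x\in\mathcal X .$$

Its center, standard error and critical value all come from the same sample.

## 4. Coverage accuracy of the confidence bands

### 4.1. Given and estimated bandwidths

Besides the coverage probability, we consider the *calibration error* $F_h(\widetilde q)-(1-\alpha)$ of a data-dependent critical value $\widetilde q$. It measures the distance of $\widetilde q$ from the true quantile of $T_h$ on the probability scale.

**Theorem 4.1.** *Assume $(A_G)$ and $(A_E)$, and let $\gamma>0$. Let $h\in\mathcal H_n$ be nonrandom, possibly depending on $m$ and the error distributions. Let $\widehat h$ be any statistic with values in $\mathcal H_n\cap n^{-1}\mathbb Z$, and put $\pi_n=P(|\widehat h/h-1|>n^{-\gamma})$. There are constants $c_0,c>0$ such that the conclusions below hold in both of the following cases:*

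(i) *$2\le\beta\le r$ and $h\le c_0h_n^*$, with $\delta_n=n^{-c}$;*

(ii) *$1<\beta<2$ and $h\le An^{-1/(2\beta+1)}$ for a fixed $A$, with $\delta_n=(\log n)^{-(\beta-1)/(2-\beta)}$.*

*Uniformly over $m\in\Sigma(\beta,B)$ and the admissible error distributions,*

$$\big|P\big(m(x)\in I_{\widehat h}(x)\text{ for all }x\in\mathcal X\big)-(1-\alpha)\big|\le C\delta_n+2\pi_n .$$

*Moreover, with probability at least $1-\pi_n-C/n$,*

$$|F_h(\widehat q_{\widehat h})-(1-\alpha)|\le C\delta_n\qquad\text{and}\qquad \sup_{x\in\mathcal X}|I_{\widehat h}(x)|\le C\sqrt{\frac{\log n}{nh}} .$$

*In case* (i) *the constants do not depend on $\beta$.*

For $h=c_0h_n^*$ the width has the minimax order $(\log n/n)^{\beta/(2\beta+1)}$. Any bandwidth of MISE-optimal order satisfies $h\le c_0h_n^*$ for large $n$, whatever its constant. For example, a second order kernel with $h\asymp n^{-1/5}$ gives an asymptotically exact band when $m$ merely has a Lipschitz derivative.

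### 4.2. An automatic bandwidth for unknown smoothness

Fix $h_0>0$ smaller than the distance of $\mathcal X$ from $\{0,1\}$. Let $\Sigma^*(\beta,B)$ consist of those $m\in\Sigma(\beta,B)$ with $\|b_h\|\ge h^\beta/B$ for all $0<h\le h_0$. This is a self-similarity condition of the kind used in [12].

**Theorem 4.2.** *Assume $(A_G)$ and $(A_E)$. There is a bandwidth $\widehat h$, computed from the odd-numbered observations using $B$ but not $\beta$, with the following property. The band $I_{\widehat h}$ computed from the even-numbered observations satisfies*

$$P\big(m(x)\in I_{\widehat h}(x)\text{ for all }x\in\mathcal X\big)=1-\alpha+O(n^{-c}),$$

$$\sup_{x\in\mathcal X}|I_{\widehat h}(x)|=\widetilde O\big((\log n/n)^{\beta/(2\beta+1)},\,n^{-1}\big),$$

*uniformly over $\beta\in[2,r]$ and $m\in\Sigma^*(\beta,B)$.*

On the need to know the self-similarity constant, see Armstrong (2021) [1].

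### 4.3. The limits of calibration

The next theorem applies to every method of choosing the critical value, including every bootstrap.

**Theorem 4.3.** *Assume $(A_G)$ and let the errors be standard normal. The following statements hold for all large $n$, for $h\in\mathcal H_n$, and for every possibly randomized statistic $\widetilde q$.*

(i) *There are $C_1,c>0$ such that $h\ge C_1h_n^*$ implies*

$$\sup_{m\in\Sigma(\beta,B)}P\big(|F_h(\widetilde q)-(1-\alpha)|\ge c\big)\ge c .$$

(ii) *If $1<\beta<2$ and $h\ge A^{-1}n^{-1/(2\beta+1)}$ for a fixed $A$, then*

$$\sup_{m\in\Sigma(\beta,B)}P\big(|F_h(\widetilde q)-(1-\alpha)|\ge(\log n)^{-4/(2-\beta)}\big)\ge\tfrac13 .$$

Thus, for $\beta\ge2$, the largest bandwidth that permits consistent calibration has exactly the order $h_n^*$. At the MISE-optimal order, and for $1<\beta\le r$, polynomially accurate calibration is possible if and only if $\beta\ge2$.

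## 5. Discussion

1) At a single point the obstacle described in [18] remains. Once $h$ reaches the MISE-optimal order, the normalized bias at that point can be changed by a constant at a bounded Kullback–Leibler cost. A band is easier to calibrate because no single location matters. When $\tau\le a\sqrt\ell$, a window of length $h$ contributes only a fraction $N^{-1+O(a)}$ of (2.1).

2) The threshold $\beta=2$ comes from curvature. On the scale $x/h$, an oscillation of frequency $M$ may have an amplitude of order $M^{-\beta}$. Moving from a peak of the noise to the nearest crest of this oscillation costs about $M^{-2}\sqrt\ell$. For $\beta<2$ and large $M$, the maximum therefore picks up the *absolute value* of the amplitude, which is a nonsmooth functional.

3) Theorem 4.3 concerns the calibration error, and gives no lower bound for the error in coverage probability alone. One can always obtain coverage near $1-\alpha$ by tossing a coin between a very wide band and a degenerate one. The bound on the calibration error in Theorem 4.1 shows that our band does not work in this way.

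4) The constants $c$, $c_0$ and $\kappa_0$ produced by the proofs are small, and we make no claim about moderate sample sizes. We have not determined the best exponent $c$ or closed the gap between $c_0$ and $C_1$. For $1<\beta<2$, we leave open whether consistent calibration is possible between the MISE-optimal order and $h_n^*$. The case $\beta\le1$ is not treated.

## 6. Appendix

### 6.1. Assumptions

Let $B\ge1$ and an integer $r\ge2$ be fixed.

1) General assumptions $(A_G)$

- The design points $x_i\in[0,1]$ satisfy $|x_i-i/n|\le B/n$.
- The kernel $w\in C^3(\mathbb R)$ vanishes outside $[-1,1]$, with $\int w=1$ and $\int u^jw(u)\,du=0$ for $1\le j<r$.
- We have $m\in\Sigma(\beta,B)$ with $1<\beta\le r$. That is, for $k=\lceil\beta\rceil-1$, the functions $m,\dots,m^{(k)}$ are bounded by $B$, and $|m^{(k)}(x)-m^{(k)}(y)|\le B|x-y|^{\beta-k}$.

2) Assumptions on the errors $(A_E)$

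- The $\varepsilon_i$ are independent with mean zero and variance $v(x_i)$, where $1/B\le v\le B$ and $v$ has Lipschitz constant at most $B$.
- For every $p$ there is a constant $M_p$ with $E|\varepsilon_i|^p\le M_p$.

Throughout, $n$ is sufficiently large. Unless stated otherwise, $c$ and $C$ denote positive constants that may depend on $w,r,B,(M_p),\mathcal X,\alpha,\gamma,\kappa,A$ and $\nu$.

Taylor's formula gives, on $\mathcal X$, for $h\in\mathcal H_n$, $g\le2h$ and $h'\in[h/2,2h]$,

$$\begin{gathered}|b_g|\le Cg^\beta,\qquad |b_g'|\le Cg^{\beta-1},\qquad |b_g'(x)-b_g'(y)|\le Cg^{\beta-1-\nu}|x-y|^\nu,\\ |b_{h'}-b_h|\le C|h'/h-1|\,h^\beta,\qquad |E\widehat m_{h'}-w_{h'}*m|\le C/n .\end{gathered}\tag{6.1}$$

For the third bound with $\beta\ge2$, note that $b_g''=w_g*m''-m''$ almost everywhere. For the fourth, integrate $w_{h'}-w_h$ against the Taylor remainder of $m$.

### 6.2. Some technical lemmas

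For a two-sided Brownian motion $W$, the process

$$Z(s)=\|w\|_2^{-1}\int w(s-u)\,dW(u)$$

is stationary and Gaussian, with $C^2$ paths. It satisfies $\operatorname{Var}Z(s)=1$ and $\operatorname{Var}Z'(s)=\lambda^2$. Its restrictions to sets at distance at least $2$ are independent. Its covariance function $\rho$ satisfies $\rho''(0)=-\lambda^2$ and $|\rho(u)|<1$ for $u\ne0$.

**Lemma 6.1.** *Let $J$ be a compact interval of length $N$, and let $\ell=\log N$, $0<\nu\le1$ and $\tau\ge1$. Suppose that $t_+,t_-\in C^1(J)$ satisfy*

$$|t_\pm|\le\tau,\qquad |t_\pm'|\le\tau,\qquad |t_\pm'(s)-t_\pm'(s')|\le\tau|s-s'|^\nu .$$

*Put $X_\pm=\pm Z+t_\pm$, $\ T^*=\max_J(X_+\vee X_-)$ and*

$$\Lambda(q)=\sum_\pm\int_J\phi(q-t_\pm)\Upsilon(t_\pm')\,ds .$$

*There are $a_1,c>0$, depending only on $w$, with the following property. Put $\delta=N^{-c}$ if $\nu=1$ and $\tau\le a_1\sqrt\ell$. Put $\delta=\ell^{-\nu/(1-\nu)}$ if $\nu<1$ and $\tau=O(1)$. In both cases, for large $N$:*

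(a) *$\Lambda(\sqrt\ell)\ge N^{1/4}$ and $\Lambda(2\sqrt\ell)\le N^{-1/2}$.*

(b) *$\sup_{q\in Q}|P(T^*\le q)-e^{-\Lambda(q)}|\le C\delta$.*

(c) *For every random variable $T$ and every $u>0$,*

$$\sup_{q\in\mathbb R}|P(T\le q)-P(T^*\le q)|\le C(\delta+u\sqrt\ell)+P(|T-T^*|>u).$$

*Proof.* In both cases $\tau\le a_1\sqrt\ell$ for large $N$. For $|z|\le\tau$ we have

$$ce^{-C\tau^2}\le P(\lambda\zeta\ge\tau+1)\le\Upsilon(z)\le C\tau, \tag{6.2}$$

with constants depending only on $w$. This gives (a) if $a_1$ is small.

*Reduction to crowded exits.* Fix $q\in Q$. Call $s$ an *exit* if $X_+(s)=q$ and $X_+'(s)>0$, or if the same holds for $X_-$. By Rice's formula, the expected number of exits is $\Lambda=\Lambda(q)$. By Bulinskaya's lemma, almost surely neither path takes the value $q$ with zero derivative. Both facts are in Azaïs and Wschebor (2009) [4]. Hence the event $\{T^*\le q\}$ agrees almost surely with the absence of exits, unless a path starts above $q$. The latter has probability at most $2e^{-(q-\tau)^2/2}\le2N^{-1/8}$.

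Partition $J$ into cells with lengths in $[1,2]$. Let $U_i$ indicate that cell $i$ contains an exit, and put $p_i=EU_i$ and $\bar p=\sum p_i$. Each $U_i$ is independent of the family $(U_j)_{|j-i|>2}$. In this situation, Theorem 1 of Arratia, Goldstein and Gordon (1989) [3] gives

$$\Big|P\Big(\sum U_i=0\Big)-e^{-\bar p}\Big|\le\frac1{\bar p}\Big(\sum_{|i-j|\le2}p_ip_j+\sum_{0<|i-j|\le2}EU_iU_j\Big).$$

Call an exit *crowded* if another exit lies within distance $6$, and let $\Gamma$ be the expected number of crowded exits. Then $0\le\Lambda-\bar p\le\Gamma$, and the last sum above is at most $4\Gamma$. Also $p_i\le C\tau\phi(q-\tau)\le N^{-1/10}$. Therefore

$$|P(T^*\le q)-e^{-\Lambda}|\le C(N^{-1/10}+\Gamma/\Lambda). \tag{6.3}$$

Here we used $|e^{-x(1-y)}-e^{-x}|\le C|y|$ for $x\ge0$ and $|y|\le1/2$. If $\Gamma>\Lambda/2$, then (6.3) is trivial.

*The path near an exit.* Choose $u_0\in(0,1)$ such that $\rho\ge1/2$ and $\rho''\le-\lambda^2/2$ on $[-u_0,u_0]$. Outside this interval, $|\rho|\le1-\eta_0$ for some $\eta_0>0$. Put

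$$R_s(u)=Z(s+u)-\rho(u)Z(s),\qquad V_s=\max_{|u|\le6}\big(|R_s(u)|+|R_s''(u)|\big).$$

The pair $(V_s,Z'(s))$ is independent of $Z(s)$. The map $s\mapsto V_s$ is continuous, and Gaussian concentration gives $P(V_s>y)\le Ce^{-cy^2}$.

Let $\eta>0$ be small, depending only on $w$, and take $a_1\le\eta$. Consider an exit $s$ of $X_+$ with $V_s\le\eta q$; exits of $X_-$ are treated in the same way. Then $|Z(s)-q|\le\eta q$. For $u_0\le|u|\le6$,

$$X_\pm(s+u)\le(1-\eta_0)(1+\eta)q+2\eta q<q .$$

For $|u|\le u_0$,

$$X_-(s+u)\le2\eta q<q,\qquad -Cq\le Z''(s+u)\le-\lambda^2q/4 .$$

If $s$ is crowded, the other exit therefore belongs to $X_+$ and lies within $u_0$ of $s$. Call the two exits $s_1<s_2$ and put $y=s_2-s_1$. Since $X_+'(s_2)>0$,

$$0=\int_{s_1}^{s_2}X_+'(u)\,du\ge\int_{s_1}^{s_2}\big(X_+'(u)-X_+'(s_2)\big)\,du\ge\frac{\lambda^2qy^2}8-\tau y^{1+\nu}.$$

Thus $y^{1-\nu}\le8\tau/(\lambda^2q)$. For $\nu=1$ this is impossible once $\eta<\lambda^2/8$, and we put $y_0=0$. For $\nu<1$, the derivative $X_+'$ vanishes somewhere between $s_1$ and $s_2$, so

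$$X_+'(s)\le Cqy+\tau y^\nu<y_0:=C'q^{-\nu/(1-\nu)} .$$

In both cases, every crowded exit of $X_+$ lies in the relatively open random set

$$\mathcal O=\{s\in J:\ V_s>\eta q\ \text{ or }\ X_+'(s)<y_0\}.$$

*Counting.* The number of exits of $X_+$ in $\mathcal O$ is almost surely at most

$$\liminf_{\epsilon\downarrow0}\frac1{2\epsilon}\int_{\mathcal O}1\{|X_+(s)-q|<\epsilon\}\,X_+'(s)^+\,ds .$$

By Fatou's lemma and the independence noted above, its expectation is at most

$$\int_J\phi(q-t_+)\,E\big[X_+'(s)^+1\{s\in\mathcal O\}\big]\,ds\le C(\tau e^{-cq^2}+y_0^2)\int_J\phi(q-t_+)\,ds .$$

By (6.2), it follows that $\Gamma/\Lambda\le Ce^{C\tau^2}(e^{-cq^2}+y_0^2)$. The constants in the exponents do not depend on $a_1$. Taking $a_1$ small and using (6.3) proves (b).

Finally, $|\Lambda'|\le3\sqrt\ell\,\Lambda$ on $Q$, so $e^{-\Lambda}$ has Lipschitz constant at most $3\sqrt\ell$ there. By (a) and (b), $P(T^*\notin(\sqrt\ell,2\sqrt\ell])\le C\delta$. Hence $P(q<T^*\le q+u)\le C(\delta+u\sqrt\ell)$ for every real $q$, and (c) follows. □

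**Lemma 6.2.** *Assume $(A_G)$, $(A_E)$ and $h\in\mathcal H_n$. On a suitable probability space there is a copy of $Z$ such that the following hold with probability $1-O(n^{-2})$.*

(a) *$|Z|+|Z''|\le C\sqrt\ell$ on $\mathcal X/h$.*

(b) *For all $h'\in[h/2,2h]$,*

$$\Big\|\frac{\widehat m_{h'}-E\widehat m_{h'}}{\sigma_{h'}}-Z(\cdot/h)\Big\|\le C\sqrt\ell\,(h+|h'/h-1|)+Cn^{-1/4}.$$

(c) *$\|\widehat v/v-1\|\le n^{-1/4}$.*

*Proof.* Put $e_i=\varepsilon_i/\sqrt{v(x_i)}$, and let $\overline e$ be the corresponding step function. Sakhanenko (1985) [21] gives, for any $p>2$, a coupling with independent standard normal variables $\zeta_i$ such that

$$E\max_k\Big|\sum_{i\le k}(e_i-\zeta_i)\Big|^p\le C_p\sum_iE|e_i|^p .$$

Take $p=60$ and write the $\zeta_i/\sqrt n$ as increments of a Brownian motion $W$. With probability $1-O(n^{-2})$, we then have $\max_i|e_i|\le n^{1/20}$ and

$$\sup_{u\in[0,1]}\Big|\sqrt n\int_0^u\overline e-W(u)\Big|\le Cn^{-9/20},\qquad \sup_{\substack{u,x\in[0,1]\\|u-x|\le2h}}|W(u)-W(x)|\le C\sqrt{h\ell}.$$

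For $x\in\mathcal X$, put

$$f(u)=\frac{\sqrt h\,w_h(x-u)}{\|w\|_2},\qquad f_{h'}(u)=\frac{\sqrt{h'}\,w_{h'}(x-u)}{\|w\|_2}\sqrt{\frac{v(u)}{v(x)}} .$$

Define $Z(x/h)=\int f\,dW=-\int f'(u)(W(u)-W(x))\,du$. This formula, and the same formula with $w''$ in place of $w$ in the numerator, give (a).

The normalized noise in (b) equals $\sqrt n\int f_{h'}\overline e+O(n^{-9/20})$. Moreover,

$$\|f_{h'}'\|_1\le Ch^{-1/2},\qquad \|f_{h'}'-f'\|_1\le Ch^{-1/2}(h+|h'/h-1|).$$

Integration by parts now gives (b), since $h^{-1/2}n^{-9/20}\le n^{-1/4}$.

For (c), the average defining $\widehat v(x)$ has of order $n^{2/3}$ terms. They are 1-dependent, with bounded moments and means $v(x)+O(n^{-1/3})$. The error of the average is therefore $O(n^{-1/3})$ in $L^{36}$. Only $O(n)$ different averages occur as $x$ varies, so Markov's inequality and a union bound complete the proof. □

### 6.3. Proofs

We first record two bounds for $H_q$. For complex $z$ we have $|\Upsilon(z)|\le C(1+|z|^2)e^{|z|^2/(2\lambda^2)}$. Put $C_0=3+\lambda^{-2}$, and let $0<R\le1$ and $q\in Q$. Then $|H_q|\le C\ell N^{C_0R}$ on the complex polydisc $|y|,|z|\le R\sqrt\ell$. Cauchy's estimate gives

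$$|c_{jk}(q)|\le C\ell N^{C_0R}(R\sqrt\ell)^{-j-k}. \tag{6.4}$$

For real $z$, one of $\Upsilon(\pm z)$ is at least $\Upsilon(0)$. Hence

$$H_q(y,z)\ge cN^{-C_0R}\qquad\text{for real }y,z\text{ with }|y|\le R\sqrt\ell . \tag{6.5}$$

**Proof of Proposition 2.1.** Put $\widetilde v=w_h*v$. On $\mathcal X$ we have $|\widetilde v-v|+h|\widetilde v'|+h^2|\widetilde v''|\le Ch$. On $J=\mathcal X/h$, define

$$t(s)=\frac{\sqrt{nh}\,b_h(hs)}{\|w\|_2\sqrt{\widetilde v(hs)}} .$$

By (6.1), the functions $t_\pm=\pm t$ satisfy the hypotheses of Lemma 6.1 with $C\tau$ in place of $\tau$, provided $a$ is small. Also

$$|t(s)-t_0(hs)|+|t'(s)-t_1(hs)|\le Ch\tau .$$

The function $\Lambda$ of that lemma is $\phi(q)\int_JH_q(t,t')\,ds$. Take $R=1/(40C_0)$. For small $a$, all these arguments of $H_q$ lie in the polydisc of radius $R\sqrt\ell/2$. There Cauchy's estimate gives $|\nabla H_q|\le C\ell N^{1/40}$. Together with (6.5), this yields

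$$\sup_{q\in Q}|\Lambda(q)/\Lambda_h(q)-1|\le N^{-1/2}. \tag{6.6}$$

Let $T^*=\max_J|Z+t|$. By Lemma 6.2 and (6.1), with probability $1-O(n^{-2})$ we have, for all $h'\in[h/2,2h]$,

$$|T_{h'}-T^*|\le C\sqrt\ell\,(h+|h'/h-1|)+Cn^{-1/4},\qquad T_{h'}\le C\sqrt\ell . \tag{6.7}$$

Take $h'=h$ and apply (6.6) and Lemma 6.1(b) and (c). □

**Proof of Proposition 3.1.** Write $i=j+k$, and let $\langle\cdot\rangle$ denote the average over $\mathcal X$. Put

$$A_{jk}^*=\langle t_0^jt_1^k\rangle,\qquad A_{jk}=\langle\widehat B_{jk}\sigma_h^{-i}\rangle,\qquad \widehat A_{jk}=\langle\widehat B_{jk}\widehat\sigma_h^{-i}\rangle .$$

Then

$$\frac{\Lambda_h(q)}{N\phi(q)}=\sum_{j,k}c_{jk}(q)A_{jk}^*,\qquad \frac{\widehat\Lambda_h(q)}{N\phi(q)}=\sum_{j+k\le D}c_{jk}(q)\widehat A_{jk}.$$

*Step 1: a single factor.* Fix $x\in\mathcal X$ and a group $d$. For $0\le l\le L$, let $\xi_l$ stand for either $\Delta_{d,l}(x)/\sigma_h(x)$ or $h\Delta_{d,l}'(x)/\sigma_h(x)$. Let $t_*$ be $t_0(x)$ or $t_1(x)$ accordingly.

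Near $\mathcal X$ we have $|E\overline Y^{(d)}-m|\le CD/n$. Replacing $E\overline Y^{(d)}$ by $m$ therefore changes $E\xi_l$ by at most $C2^lD\sqrt{h/n}$. Since $2^L\le n^{1/15}$, these changes sum to at most $2^{-L}$. Put

$$\mu_l=E\xi_l\quad(l\le L),\qquad \mu_{L+1}=t_*-\sum_{l\le L}\mu_l .$$

Telescoping and (6.1) give

$$|\mu_l|\le C\tau2^{-\nu l},\qquad 0\le l\le L+1. \tag{6.8}$$

Next, $\xi_l-E\xi_l$ is a weighted sum of at most $3ng_l/D$ errors. The weights are bounded by $C_w2^lD/(ng_l\sigma_h(x))$, where $C_w$ depends only on $w$. These errors have variances at most $2v(x)$. Hence $\operatorname{Var}\xi_l\le C_w'8^lD$.

Let $p=200(r+1)$. Rosenthal's inequality bounds the $L^p$ norm of a sum of independent centered variables by $C_p$ times the sum of two terms: the standard deviation, and the $p$th root of the sum of the $p$th absolute moments. Here the second term is $O\big((8^lD)^{1/2}(ng_l/D)^{1/p-1/2}\big)$, and $ng_l/D\ge\sqrt n$. Consequently,

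$$\|\xi_l\|_{L^p}\le S\,2^{3l/2},\qquad S=C_2\sqrt D+C\tau, \tag{6.9}$$

where $C_2$ depends only on $w$ and $r$.

*Step 2: the bias of a product.* Expand each factor of $t_0^jt_1^k$ as $\sum_{l\le L+1}\mu_l$, using the corresponding group. By independence of the groups, the terms with $l_1+\dots+l_i\le L$ add up to $E\widehat B_{jk}\sigma_h^{-i}$. For the remaining terms, use (6.8) and

$$\sum_{l_1+\dots+l_i>L}2^{-\nu(l_1+\dots+l_i)}\le2^{-\nu L/2}(1-2^{-\nu/2})^{-i}.$$

We obtain, for a constant $C_3$,

$$|EA_{jk}-A_{jk}^*|\le2(C_3\tau)^iN^{-\nu/10}\quad(i\le D),\qquad |A_{jk}^*|\le(C_3\tau)^i\quad(i\ge0). \tag{6.10}$$

*Step 3: the fluctuation of a product.* By independence and (6.9),

$$\|\widehat B_{jk}(x)\sigma_h(x)^{-i}\|_{L^p}\le S^i\sum_{l_1+\dots+l_i\le L}2^{3(l_1+\dots+l_i)/2}\le S^i4^L\Big(\sum_{l\ge0}2^{-l/2}\Big)^i\le(4S)^iN^{2/5}.$$

The variable $\widehat B_{jk}(x)$ depends only on observations within $2h$ of $x$. Split $\mathcal X$ into intervals with lengths between $5h$ and $10h$. The integrals over the odd-numbered intervals are independent, as are those over the even-numbered ones. For independent centered variables,

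$$\Big\|\sum X_j\Big\|_{L^p}\le C_p\Big(\sum\|X_j\|_{L^p}^2\Big)^{1/2}.$$

Therefore $\|A_{jk}-EA_{jk}\|_{L^p}\le C(4S)^iN^{2/5-1/2}$.

Let $\mathcal E$ be the event in Lemma 6.2(c). On $\mathcal E$, for $i\le D$,

$$\|(\sigma_h/\widehat\sigma_h)^i-1\|\le CDn^{-1/4}\le N^{-1/2},$$

because $N\le n^{1/3}$. Thus $|\widehat A_{jk}-A_{jk}|\le N^{-1/2}\langle|\widehat B_{jk}|\sigma_h^{-i}\rangle$ on $\mathcal E$. Combining these estimates gives

$$\|(\widehat A_{jk}-EA_{jk})1_{\mathcal E}\|_{L^p}\le C(4S)^iN^{-1/10}. \tag{6.11}$$

*Step 4: summation.* Take $R=1/(40C_0)$, and choose $\kappa_0$ with $4C_2\sqrt{2\kappa_0}\le R/4$. This choice depends only on $w$ and $r$. Since $D\le2\kappa\ell$, we have $4S\le R\sqrt\ell/2$ for small $a$. By (6.4) and (6.11),

$$\Big\|\,1_{\mathcal E}\sup_{q\in Q}\Big|\sum_{j+k\le D}c_{jk}(q)(\widehat A_{jk}-EA_{jk})\Big|\,\Big\|_{L^p}\le C\ell N^{-3/40}.$$

The supremum therefore exceeds $N^{-1/20}$ with probability at most

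$$P(\mathcal E^c)+(C\ell N^{-1/40})^p=O(n^{-2}),$$

where we used $N\ge cn^{1/(2r+2)}$.

For the deterministic terms, apply (6.4) with $R'=\nu/(20C_0)$ in place of $R$. Put $\theta=\min(1/2,e^{-1/\kappa})$, and decrease $a$ so that $C_3\tau\le\theta R'\sqrt\ell$. Since $\theta^D\le1/N$, (6.10) gives

$$\sum_{j+k\le D}|c_{jk}(q)|\,|EA_{jk}-A_{jk}^*|+\sum_{j+k>D}|c_{jk}(q)A_{jk}^*|\le C\ell N^{\nu/20}\big(N^{-\nu/10}+D/N\big).$$

The total error in $\widehat\Lambda_h(q)/(N\phi(q))$ is thus $\widetilde O(\ell N^{-\nu/20},n^{-2})$, uniformly on $Q$. After decreasing $a$ once more, (6.5) gives $\Lambda_h(q)/(N\phi(q))\ge cN^{-\nu/80}$. Dividing proves the assertion. □

**Proof of Theorem 4.1.** Let $\mathcal G$ be the set of $h'\in\mathcal H_n\cap n^{-1}\mathbb Z$ with $|h'/h-1|\le n^{-\gamma}$. It has at most $n$ elements, and $P(\widehat h\notin\mathcal G)=\pi_n$.

In case (i), $\sqrt{nh}\,h^\beta\le c_0^{\beta+1/2}\sqrt{\log n}$. In case (ii), $\tau$ is bounded. So, if $c_0$ is small, Propositions 2.1 and 3.1 apply to every $h'\in\mathcal G$. With probability $1-O(1/n)$, the bound of Proposition 3.1 holds for all of them simultaneously.

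On this event, Lemma 6.1(a), (6.6) and continuity in $q$ show that $\widehat\Lambda_{h'}(\widehat q_{h'})=-\log(1-\alpha)$. The two propositions then give

$$|F_{h'}(\widehat q_{h'})-(1-\alpha)|\le C\delta_n\qquad\text{for all }h'\in\mathcal G .$$

By (6.7) and Lemma 6.1(c), $\sup_q|F_{h'}(q)-F_h(q)|\le C\delta_n$ for $h'\in\mathcal G$, after decreasing $c$ if necessary. This proves the bound on the calibration error. The bound on the width follows from $\widehat q_{h'}\le2\sqrt{\log n}$ and Lemma 6.2(c).

Now put $\widehat T=\|(\widehat m_{\widehat h}-m)/\widehat\sigma_{\widehat h}\|$, and let $G$ be its distribution function. By (6.7) and Lemma 6.2(c), $|\widehat T-T^*|$ is polynomially small outside an event of probability $\pi_n+O(n^{-2})$. Lemma 6.1(c) therefore gives $\sup_q|G(q)-F_h(q)|\le C\delta_n+\pi_n$.

It follows that, with probability at least $1-\pi_n-C/n$, the value $\widehat q_{\widehat h}$ lies in the nonrandom interval

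$$Q^*=\{q:\ |G(q)-(1-\alpha)|\le C\delta_n+\pi_n\}.$$

By monotonicity in $q$,

$$P(\widehat T\le\widehat q_{\widehat h},\ \widehat q_{\widehat h}\in Q^*)\le1-\alpha+C\delta_n+\pi_n,$$

$$P(\widehat T>\widehat q_{\widehat h},\ \widehat q_{\widehat h}\in Q^*)\le\alpha+C\delta_n+\pi_n .$$

The band covers $m$ exactly when $\widehat T\le\widehat q_{\widehat h}$, so the theorem follows. □

**Proof of Theorem 4.2.** We use a selector of Lepski type, as in [12]. Each half of the data satisfies $(A_G)$ and $(A_E)$ with a larger constant. We write $n$ for the size of a half, and put $s_g=\sqrt{\log n/(ng)}$.

Lemma 6.2 and (6.1) give a constant $A_0=A_0(w,B)$ with the following property. With probability $1-O(1/n)$, the estimators from the odd half satisfy $\|\widehat m_g-w_g*m\|\le A_0s_g$ for all dyadic $g\in\mathcal H_n$. We work on this event.

Call a dyadic $g$ with $g,g/2\in\mathcal H_n$ a candidate. It *passes* if $\|\widehat m_g-\widehat m_{g/2}\|\le4A_0s_g$. Let $\widetilde h$ be the largest candidate such that it and all smaller candidates pass. By (6.1), every candidate $g\le ch_n^*$ passes. Hence $\widetilde h\ge ch_n^*/2$.

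Choose a fixed $j$ so large that (6.1) gives $\|b_{2^{-j}g}\|\le g^\beta/(2B)$ for all $\beta\in[2,r]$. The bandwidths $\widetilde h,\dots,2^{-j}\widetilde h$ are all candidates and all pass. Therefore

$$\widetilde h^\beta/B\le\|b_{\widetilde h}\|\le\widetilde h^\beta/(2B)+Cs_{\widetilde h},$$

which gives $\widetilde h\le C_4h_n^*$, with $C_4$ independent of $\beta$.

Let $\widehat h$ be $(c_0/C_4)\widetilde h$, rounded down to a multiple of $1/n$. If this is undefined or outside $\mathcal H_n$, use any admissible value. With probability $1-O(1/n)$ we have $ch_n^*\le\widehat h\le c_0h_n^*$. Condition on the odd half, and apply Theorem 4.1(i) to the even half with $h=\widehat h$ and $\pi_n=0$. □

**Proof of Theorem 4.3(i).** Here $\sigma_h$ is constant. Choose a smooth $\psi$ supported in $[-1,1]$ with $(w*\psi-\psi)(0)=2$. With $x_0$ the midpoint of $\mathcal X$, put

$$m_\theta(x)=\theta\sigma_h\psi\big((x-x_0)/h\big).$$

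Under $m_\theta$, the maximal deviation is $T(\theta)=\|Z_n+\theta f_n\|$. Here $f_n$ is nonrandom, with $\|f_n\|\ge2-O(1/(nh))\ge1$. The normalized noise $Z_n$ is Gaussian, and its variance is at most $1$ by the Cauchy–Schwarz inequality. By Lemma 6.2, $\|Z_n\|\le C_5\sqrt{\log n}$ with probability tending to one.

Put $\theta_0=4C_5\sqrt{\log n}$ and $\theta_1=\theta_0+4K$, where $K$ is fixed with $2e^{-K^2/2}\le\min(\alpha,1-\alpha)/4$. Both $m_{\theta_0}$ and $m_{\theta_1}$ belong to $\Sigma(\beta,B)$ if $C_1$ is large. On the event just described, $T(\theta_0)-T(0)\ge\theta_0/2$. Convexity of $T$ then gives

$$T(\theta_1)\ge T(\theta_0)+2K .$$

By Gaussian concentration, $P(|T(\theta_0)-ET(\theta_0)|\ge K)\le2e^{-K^2/2}$. Put $q^*=ET(\theta_0)+K$. Then $F_h(q^*)\ge1-\alpha/2$ under $m_{\theta_0}$, while $F_h(q^*)\le(1-\alpha)/2$ under $m_{\theta_1}$.

The Kullback–Leibler divergence between the two laws of the data is at most $CK^2$. By the Bretagnolle–Huber inequality,

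$$P_{\theta_0}(\widetilde q\ge q^*)+P_{\theta_1}(\widetilde q<q^*)\ge\tfrac12e^{-CK^2}.$$

On each of these events, the calibration error under the respective function is at least $\min(\alpha,1-\alpha)/2$ in absolute value. □

**Proof of Theorem 4.3(ii).** *Step 1: the functions.* With a small constant $c_1\le1$, put

$$M=\ell^{2/(2-\beta)},\qquad \eta=c_1M^{-\beta}.$$

Then $M^{-2}=\eta/(c_1\ell^2)$ and $\eta\le\ell^{-2}$. Divide $J=\mathcal X/h$ into $n_b=\lceil N\eta^2\rceil$ equal blocks. Their common length lies between $\eta^{-2}/2$ and $\eta^{-2}$.

Choose smooth functions $0\le\chi_j\le1$ with uniformly bounded first and second derivatives, as follows. The function $\chi_j$ vanishes outside block $j$ and within distance $1$ of its ends. It equals $1$ at points of the block at distance at least $2$ from the ends. For $\xi\in[-1,1]^{n_b}$, define

$$g(s)=\eta\sum_j\xi_j\chi_j(s),\qquad m_\xi(hs)=\sigma_h\,g(s)\cos(Ms).$$

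The Hölder norm of $m_\xi$ is at most $C\sigma_h\eta(M/h)^\beta=Cc_1\sigma_hh^{-\beta}$. By the lower bound on $h$, this is at most $B$ for small $c_1$.

*Step 2: the law of $T_h$.* Two integrations by parts give $|w*(g\cos(M\cdot))|\le CM^{-2}$. On the event of Lemma 6.2, we therefore have

$$T_h=\max_J|Z-g\cos(M\cdot)|+O(M^{-2}).$$

Put $e=|g|=\eta\sum_j|\xi_j|\chi_j$, which is smooth, and $T^*=\max_J(|Z|+e)$. The maximum in the last display is at most $T^*$.

For the reverse bound, let $T^*=\varsigma Z(s^*)+e(s^*)$ with $\varsigma=\pm1$. If $e(s^*)=0$, the two maxima agree. Otherwise $s^*$ is a critical point of $\varsigma Z+e$, at distance at least $1$ from the ends of its block. Within $\pi/M$ of $s^*$ there is a point $s$ with $-\varsigma g(s)\cos(Ms)=e(s)$. By Lemma 6.2(a),

$$\varsigma Z(s)+e(s)\ge T^*-C\sqrt\ell\,M^{-2}.$$

Hence $T_h-T^*=\widetilde O(\eta\ell^{-3/2},n^{-2})$.

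Apply Lemma 6.1 with $t_+=t_-=e$ and $\nu=\tau=1$. Outside a fraction $O(\eta^2)$ of $J$, we have $e'=0$ and $e=\eta|\xi_j|$ on block $j$. Also $\phi(q-y)=\phi(q)(1+qy+O(\ell\eta^2))$ for $q\in Q$ and $|y|\le\eta$. Put $\bar\xi=n_b^{-1}\sum_j|\xi_j|$ and $\Lambda_0(q)=2N\Upsilon(0)\phi(q)$. Then

$$\Lambda(q)=\Lambda_0(q-\eta\bar\xi)\big(1+O(\ell\eta^2)\big).$$

Parts (b) and (c) of Lemma 6.1 now give, uniformly in $\xi$ and $q\in Q$,

$$F_h(q)=\exp\{-\Lambda_0(q-\eta\bar\xi)\}+O(\eta/\ell).$$

Let $q_0>0$ solve $\Lambda_0(q_0)=-\log(1-\alpha)$. Since $(\log\Lambda_0)'(q)=-q$, and $F_h$ tends to $0$ and $1$ at the two ends of $Q$,

$$|F_h(\widetilde q)-(1-\alpha)|\le\eta/\ell\quad\Longrightarrow\quad\frac{\widetilde q-q_0}\eta=\bar\xi+O(\ell^{-3/2}). \tag{6.12}$$

*Step 3: two priors.* Let $k$ be the smallest even integer with $k\ge\ell$. There are probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ with equal moments up to order $k$, whose absolute means $\mu_i=\int|y|\,\Pi_i(dy)$ satisfy $\mu_1-\mu_0\ge c/k$. See [17], or Lemma 1 of Cai and Low (2011) [7]. Under hypothesis $i$, draw the $\xi_j$ independently from $\Pi_i$. By Chebyshev's inequality, $|\bar\xi-\mu_i|\le\ell^{-2}$ with probability tending to one.

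The blocks provide independent sufficient statistics with laws $N(a_j\xi_j,1)$, where

$$a_j^2\le\sigma_h^2\eta^2\cdot Cnh\eta^{-2}\le C .$$

Use the expansion $\phi(y-z)=\phi(y)\sum_lHe_l(y)z^l/l!$ and the bound $E|He_l(\zeta)|\le\sqrt{l!}$. Since the first $k$ moments agree, the total variation distance between the two mixtures for the whole sample is at most

$$n_b\sum_{l>k}\frac{C^l}{\sqrt{l!}}=o(1).$$

Consider the test that decides for hypothesis $1$ when $(\widetilde q-q_0)/\eta>(\mu_0+\mu_1)/2$. Its two error probabilities sum to at least $1-o(1)$. Since $\mu_1-\mu_0\ge c/\ell$, (6.12) shows that each of them is at most

$$\sup_\xi P\big(|F_h(\widetilde q)-(1-\alpha)|>\eta/\ell\big)+o(1).$$

This supremum is therefore at least $1/2-o(1)$. Finally, for large $n$,

$$\eta/\ell=c_1\ell^{-(2+\beta)/(2-\beta)}\ge(\log n)^{-4/(2-\beta)} . \qquad □$$
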